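# The Limits of Deep Debiasing with an Inexact Conditional Density Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

The deeply-debiased procedure of Shi, Wan, Chernozhukov and Song (2021) yields root-$N$ confidence intervals for a policy's value, provided that a bounded estimator of the conditional density ratio is consistent. With continuous states no such estimator exists: its error $\epsilon$ in operator norm is at least $1-\gamma$, where $\gamma$ is the discount factor. We determine what is achievable for every $\epsilon\in(1-\gamma,1)$.

Suppose the behavior policy is known, the trajectories are long, and the errors of the other two nuisance estimators have product $N^{-\alpha}$ with $\alpha<1/2$. Then the minimax error and the length of the shortest honest interval are $N^{-\theta+o(1)}$, where $\theta=(1-u)\alpha+u/2$ and $u$ is a harmonic measure determined by an explicit crescent in the complex plane. For a long horizon $H$ and small $\epsilon$, the effect is to replace $H$ by about $8\epsilon H/(3\sqrt3)$. The optimal procedure never evaluates the conditional density ratio.

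## 1 Introduction

Off-policy evaluation (OPE) infers the value of a target policy from trajectories logged under another policy. Double reinforcement learning (DRL; Kallus and Uehara, 2019) combines estimators of the Q-function and of the marginalized density ratio. If their errors are $N^{-\alpha_1}$ and $N^{-\alpha_3}$, its bias is of order $N^{-\alpha}$ with $\alpha=\alpha_1+\alpha_3$. Its confidence interval (CI) therefore requires $\alpha>1/2$.

Shi et al. (2021) remove this requirement by debiasing repeatedly with a third nuisance function, the conditional density ratio $\tau^\pi$. Their CI relies on an estimator of $\tau^\pi$ that is both bounded and consistent. This is possible only with boundedly many state-action pairs (Lemma 1). With continuous states, as in their two main experiments, some error always remains.

We therefore ask: *how much of the bias of DRL can any method remove when the conditional density ratio can be approximated only to a fixed accuracy?* We find the exact exponent.

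**Overview of the Related Literature.** Balakrishnan et al. (2023) and Jin and Syrgkanis (2024) prove lower bounds given black-box nuisance estimates. In their static problems, products of two errors cannot be improved. We adopt their framework and add the third nuisance function. Higher-order influence functions (Robins et al., 2008) improve on the product under smoothness, which we do not assume.

The closest minimax result is that of Hu and Wager (2023). They show that importance weighting over a partial history is rate optimal for the average reward of a partially observed process that contracts in total variation at every step. Yuan et al. (2021) combine such weights with DRL. Here the target chain need not mix, and the exponent depends on the shape of a spectral region as well as its radius. Foster et al. (2022) and Jia et al. (2024) prove lower bounds by hiding latent states in a large state space, a device that we borrow. Rakhsha et al. (2022) study a related iteration for planning with an inexact model.

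Our method also draws on numerical analysis. Potential theory governs polynomial iterations (Driscoll et al., 1998) and analytic continuation (Trefethen, 2020). Outlying eigenvalues can be removed by a factor of low degree (Campbell et al., 1996), which we fit as in Prony's method.

**Advances of This Paper.** The rate we obtain is:

- **sharp**, as the upper and lower exponents agree for every $\epsilon\in(1-\gamma,1)$. See Theorems 1 and 2.
- **explicit**, as it corresponds to an effective horizon proportional to $\epsilon H$, with a constant in closed form. See Theorem 3.
- **attainable without learning $\tau^\pi$**, a task that Shi et al. identify as a main difficulty. The upper bound needs only that a good approximation exists. The lower bound holds even when one is supplied.

## 2 Preliminaries

We first set up the problem. We then review deep debiasing and its limitation.

### 2.1 Off-Policy Evaluation

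Consider a Markov decision process (MDP) with a standard Borel state space and finitely many actions. Write $X_t=(A_t,S_t)$. Given the past, the law of $S_{t+1}$ and the mean of the reward $R_t\in[-1,1]$ depend only on $X_t$. Actions follow a known behavior policy $b(a|s)$, and the target policy $\pi$ satisfies $\rho=\pi/b\le\lambda$.

We observe $n$ independent stationary trajectories with $T$ transitions each. Let $N=nT$ and let $p_\infty$ be the law of $X_t$. The goal is to infer
$$\eta^\pi=\mathbb E^\pi\sum_{t\ge0}\gamma^tR_t,$$
where $S_0$ follows the unknown initial distribution of the data. Put $H=1/(1-\gamma)$. We assume $\gamma^2\lambda>1$, the regime in which the variance of stepwise importance sampling can grow exponentially.

We work in complex $L_2(p_\infty)$, with $\langle f,g\rangle=\int\bar fg\,dp_\infty$. Define
$$Pf(x)=\mathbb E\{\rho(X_1)f(X_1)\mid X_0=x\},\qquad \mathcal R=\sum_{t\ge0}\gamma^tP^t .$$
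Thus $P$ is the Markov kernel of the target policy. Jensen's inequality and stationarity give $\|P\|\le\sqrt\lambda$. The Q-function $Q^\pi$ is $\mathcal R$ applied to the mean reward, and $\eta^\pi=\langle\rho,Q^\pi\rangle$. The marginalized density ratio is $\omega^\pi=(1-\gamma)\mathcal R^*\rho$.

### 2.2 Deep Debiasing

Let $\widehat Q$ and $\widehat\omega$ be nuisance estimates. We treat them as fixed functions, as when they are trained on separate data. Put $\widehat V(s)=\sum_a\pi(a|s)\widehat Q(a,s)$ and
$$\mathrm{TD}_t=R_t+\gamma\widehat V(S_{t+1})-\widehat Q(X_t).$$
The estimator $\widehat\eta_{\rm DRL}$ averages $\widehat V(S_t)+H\widehat\omega(X_t)\mathrm{TD}_t$ over all transitions.

The conditional density ratio $\tau^\pi(x,x_0)$ is the density of $(1-\gamma)\mathcal R(x_0,dx)$ with respect to $p_\infty$. Suppose a bounded $\widehat\tau$ has $L_2$ error $N^{-\alpha_2}$. Shi et al. apply $m-1$ corrections based on $\widehat\tau$, and obtain a root-$N$ CI once $\alpha+(m-1)\alpha_2>1/2$.

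### 2.3 Limitations of Deep Debiasing

With continuous states, $\mathcal R(x_0,\cdot)$ has an atom at $x_0$ (see also Blier et al., 2021). Hence $\tau^\pi$ is not a function, and we measure the error of $\widehat\tau$ through the associated operator. Let
$$\mathcal Kf(x_0)=H\int\widehat\tau(x,x_0)f(x)\,p_\infty(dx).$$
We call $\widehat\tau$ *$\epsilon$-accurate* if
$$|\widehat\tau|\le B\quad\text{and}\quad\|\mathcal R-\mathcal K\|\le h:=\epsilon H. \tag{1}$$
When $\tau^\pi$ is a function, an $L_2$ error of $\epsilon$ implies the second inequality. Under (1), $\mathcal R$ is bounded and equals $(I-\gamma P)^{-1}$.

**Lemma 1.** *Under (1), $\epsilon\ge1-\gamma-Bp_\infty(E)$ for every set $E$ of positive probability.*

Indeed, the unit vector $f=1_E/\sqrt{p_\infty(E)}$ satisfies $\langle f,\mathcal Rf\rangle\ge1$ and $|\langle f,\mathcal Kf\rangle|\le HBp_\infty(E)$. Consistency therefore forces $p_\infty$ to be supported on at most $BH$ points. If $p_\infty$ has no atoms, then $\epsilon\ge1-\gamma$.

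Condition (1) allows singular dynamics. Suppose that with probability $q$ the state is moved by an arbitrary map that preserves its stationary law, and is otherwise drawn from a bounded density relative to that law. Write $P=qP_1+(1-q)P_2$ accordingly, and let $\mathcal R_1=\sum_t(\gamma qP_1)^t$. Then $\mathcal R-\mathcal R_1=\gamma(1-q)\mathcal RP_2\mathcal R_1$ has a bounded kernel, and $\|P_1^t\|\le\sqrt\lambda$. So (1) holds with $h=1+\sqrt\lambda\,q/(1-q)$, whatever the horizon.

## 3 Filtered Debiasing

### 3.1 An Overview of the Procedure

Define the two residuals
$$v=(I-\gamma P)(Q^\pi-\widehat Q),\qquad e=H(I-\gamma P^*)(\omega^\pi-\widehat\omega)=\rho-H(I-\gamma P^*)\widehat\omega .$$
The conditional mean of $\mathrm{TD}_t$ is $v(X_t)$, and $\eta^\pi=\langle\rho,\widehat Q\rangle+\langle\rho,\mathcal Rv\rangle$. It follows that
$$\eta^\pi-\mathbb E\widehat\eta_{\rm DRL}=\langle e,\mathcal Rv\rangle. \tag{2}$$

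We extrapolate this bias from the moments $m_j=\langle e,P^jv\rangle$. The inputs are an integer $k_0$ and a polynomial filter $\psi$ with $\psi(1/\gamma)=1$. Put $\ell=\deg\psi+2k_0$.

**Step 1. Estimation of Moments.** Write $\rho_{s:t}=\prod_{i=s}^t\rho(X_i)$. For $0\le j\le\ell$, let $\widehat m_j$ be the average of
$$Z_{j,t}=\{\rho(X_t)-H\widehat\omega(X_t)\}\rho_{t+1:t+j}\mathrm{TD}_{t+j}+\gamma H\widehat\omega(X_t)\rho_{t+1:t+j+1}\mathrm{TD}_{t+j+1}$$
over all trajectories and all $0\le t\le T-\ell-2$. For a polynomial $\phi=\sum_j\phi_jz^j$ of degree at most $\ell$, put $\widehat\Lambda(\phi)=\sum_j\phi_j\widehat m_j$.

**Step 2. Removal of Outlying Eigenvalues.** Let $\mathcal D$ be the set of complex polynomials $d$ of degree at most $k_0$ with $d(1/\gamma)=1$ and $\sum_j|d_j|\le k_0$. Solve the convex program
$$\widehat d\in\arg\min_{d\in\mathcal D}\ \max_{0\le i<k_0}|\widehat\Lambda(z^id\psi)| .$$

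**Step 3. Debiasing.** Set
$$\widehat\eta=\widehat\eta_{\rm DRL}+\operatorname{Re}\widehat\Lambda\Big(\frac{1-\widehat d\psi}{1-\gamma z}\Big).$$
The argument is a polynomial because its numerator vanishes at $1/\gamma$.

**Step 4. Construction of the CI.** Report $\widehat\eta\pm N^{-\theta'}$, with $\theta'$ as in Theorem 1.

Taking $\widehat d=1$ and $\psi=(\gamma z)^j$ would give a multi-step estimator of the kind studied by Yuan et al. (2021). We next derive the right choices of $k_0$ and $\psi$.

### 3.2 Locating the Spectrum

For $1<h<H$, define $r_h=(1-1/h)/\gamma\in(0,1)$ and the crescent
$$L_h=\{z\in\mathbb C:\ |z|\le\sqrt{r_h},\ \ |1-\gamma z|\ge1/h\}.$$
It is bounded by two circular arcs and contains the disc $\{|z|\le r_h\}$. It lies in the interior of $L_{h'}$ whenever $h'>h$.

Under (1), all but boundedly many spectral points of $P$ lie near $L_h$. The constraint on $|1-\gamma z|$ reflects (1) directly. The constraint on $|z|$, including its square root, comes from positivity through the next lemma. Write $\sigma_k(\mathcal T)=\inf\{\|\mathcal T-F\|:\operatorname{rank}F<k\}$.

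**Lemma 2.** *Let $0\le\mathcal T_1\le\mathcal T_2$ be kernels that act boundedly on $L_2(p_\infty)$. For every Hilbert–Schmidt operator $\mathcal K_0$ and every $k\ge1$,*
$$\sigma_k(\mathcal T_1)^2\le\|\mathcal T_1\|\big(\|\mathcal T_2-\mathcal K_0\|+k^{-1/2}\|\mathcal K_0\|_{\rm HS}\big).$$

This is a quantitative form of the theorem that a positive operator on $L_2$ dominated by a compact one is compact (Dodds and Fremlin, 1979; Pitt, 1979). It yields the following result.

**Lemma 3.** *Let $1<h<h_1<H$. There are $k_0$ and $C$, depending only on $(\gamma,\lambda,B,h,h_1)$, such that whenever (1) holds, some $d\in\mathcal D$ satisfies*
$$\|d(P)\psi(P)\|\le C\max_{L_{h_1}}|\psi|\quad\text{for every polynomial }\psi .$$

### 3.3 Choosing the Filter

Lemma 3 asks for $\psi$ to be small on the crescent. The noise in $\widehat m_j$ grows like $\lambda^{j/2}$, so $\psi$ must also be moderate on the circle $|z|=\sqrt\lambda$.

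Let $U_h$ be the harmonic function on $\{|z|<\sqrt\lambda\}\setminus L_h$ with boundary values $0$ on $\partial L_h$ and $1$ on the circle. Define
$$u(h)=U_h(1/\gamma)\in(0,1).$$
This is the probability that planar Brownian motion started at $1/\gamma$ reaches the circle before the crescent.

**Lemma 4.** *The function $u$ is continuous on $(1,H)$. Fix $1<h_1<h_2<H$, put $u_1=u(h_1)$, and fix $0<\delta<\min(u_1,1-u_1)$. There are $C$ and $s_1\in(1/\gamma,\sqrt\lambda)$ such that the following hold for all large $M$.*

*(a) Some polynomial $\psi$ of degree at most $C\log M$ satisfies*
$$\psi(1/\gamma)=1,\qquad\max_{L_{h_1}}|\psi|\le CM^{\delta-u_1},\qquad\max_{|z|=\sqrt\lambda}|\psi|\le CM^{1+\delta-u_1}.$$

*(b) There are $k\asymp\log M$ points $w_j\in L_{h_2}$, complex numbers $\nu_j$ with $|\nu_j|\le1$, and a probability vector $(q_j)$ such that $\mu_t=\sum_{j=1}^kq_j\operatorname{Re}(\nu_jw_j^t)$ satisfies*
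$$|\mu_t|\le CM^{\delta-1}s_1^t\ \text{ for all }t\ge0,\qquad\sum_t\gamma^t\mu_t\ge M^{-u_1}/C .$$

Part (a) supplies the filter. Part (b) supplies moments that are hard to detect but have a large discounted sum.

## 4 Attainability, Optimality and the Effective Horizon

Theorem 1 gives the rate of the procedure, and Theorem 2 shows that its exponent cannot be improved. Theorem 3 evaluates that exponent.

Fix $\gamma$, $\lambda$ and $B\ge\max(\lambda,1/\log\lambda)$. We impose three conditions.

(A1) The process $\{(S_t,A_t,R_t)\}$ is stationary, with $\beta$-mixing coefficients $\beta(t)\le Be^{-t/B}$.

(A2) The functions $\widehat Q$ and $\widehat\omega$ are bounded by $B$, with $\|\widehat Q-Q^\pi\|\le BN^{-\alpha_1}$ and $\|\widehat\omega-\omega^\pi\|\le BN^{-\alpha_3}$. Here $\alpha_1,\alpha_3\ge0$ and $\alpha=\alpha_1+\alpha_3<1/2$.

(A3) The function $\widehat\tau$ is $\epsilon$-accurate, for a fixed $\epsilon\in(1-\gamma,1)$.

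The case $\alpha=0$ allows all three estimators to be inconsistent. Let $\mathcal M_N$ be the class of all MDPs, policies and nuisance estimates as in Section 2 that satisfy (A1)–(A3). Define
$$\boxed{\ \theta=\{1-u(\epsilon H)\}\,\alpha+u(\epsilon H)/2\ }$$

**Theorem 1 (Attainability).** *Suppose $T/\log N\to\infty$. For every $\theta'<\theta$, the inputs $k_0$ and $\psi$ can be chosen so that*
$$\sup_{\mathcal M_N}\mathbb E(\widehat\eta-\eta^\pi)^2=o(N^{-2\theta'}).$$
*In particular, the coverage of $\widehat\eta\pm N^{-\theta'}$ tends to one uniformly over $\mathcal M_N$.*

The procedure does not use $\widehat\tau$. So $\epsilon$ may be read as the approximation error of the best kernel bounded by $B$. The error of learning that kernel does not enter the exponent.

**Theorem 2 (Optimality).** *Let $\theta'>\theta$ and $N\to\infty$, with $n$ and $T$ otherwise arbitrary. Allow procedures to use the data together with $\pi,b,\widehat Q,\widehat\omega$ and $\widehat\tau$.*

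*(i) Every estimator $\widetilde\eta$ satisfies $\sup_{\mathcal M_N}\mathbb P(|\widetilde\eta-\eta^\pi|\ge N^{-\theta'})\ge1/2-o(1)$.*

*(ii) Every CI with coverage at least $1-a$ over $\mathcal M_N$ satisfies $\sup_{\mathcal M_N}\mathbb P(\text{length}\ge N^{-\theta'})\ge1-2a-o(1)$.*

*If $T/\log N\to0$, both statements hold for every $\theta'>\alpha$.*

An $\epsilon$-accurate conditional density ratio thus closes exactly a fraction $u(\epsilon H)$ of the gap between the DRL exponent $\alpha$ and the parametric exponent $1/2$. Since $u<1$, no order of debiasing gives an honest root-$N$ CI over $\mathcal M_N$. The last statement shows that long trajectories are needed for any gain in the exponent.

In the next theorem and its proof, $\pi$ denotes the number.

**Theorem 3 (Effective Horizon).** *Consider the triangle formed by $1/\gamma$, $0$ and a corner of $L_h$. Let $\varphi$ and $\vartheta$ be its angles at $1/\gamma$ and at $0$, and put*
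$$\varsigma=\frac{\pi}{\pi+\varphi+\vartheta},\qquad g=\log\frac{\sin\{\varsigma(\varphi+\vartheta)\}}{\sin(\varsigma\varphi)}.$$
*Then*
$$\frac{g}{\log(\sqrt\lambda/r_h)}\le u(h)\le\frac{g}{\log\sqrt{\lambda/r_h}} .$$
*As $\gamma\to1$ with $\epsilon$ and $\lambda$ fixed,*
$$\frac{u(\epsilon H)}2\sim\frac{c(\epsilon)}{\epsilon H\log\lambda},\qquad c(\epsilon)=\frac{\pi\sin\varphi_0}{\pi+\varphi_0}\cot\frac{\pi\varphi_0}{\pi+\varphi_0},\qquad\varphi_0=\arccos\frac{1+\epsilon}2 .$$
*In particular, $c(\epsilon)\to3\sqrt3/8$ as $\epsilon\to0$.*

Truncated importance sampling has exponent $\log(1/\gamma)/\log\lambda\sim1/(H\log\lambda)$. With $\alpha=0$, Condition (A3) therefore replaces $H$ by $\epsilon H/c(\epsilon)$.

For example, take $\gamma=0.98$, $\lambda=2$ and $\epsilon=0.1$. Theorem 3 gives $0.27<u<0.34$. So $\theta>0.135$ even when $\alpha=0$, against $0.029$ for truncated importance sampling.

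## 5 A Least Favorable Example

We now describe the MDPs behind Theorem 2. Their hidden dynamics have prescribed eigenvalues in the crescent.

Take points $z_1,\dots,z_k$ in the open unit disc. Let $J$ be the Markov kernel on the torus $\mathbb T^k$ that multiplies the $j$th coordinate by an independent variable with the Poisson density $(1-|z_j|^2)/|\zeta-z_j|^2$ on the unit circle. Densities and integrals on the torus refer to its uniform law.

The characters form an orthonormal eigenbasis of $J$. Those of degree one have eigenvalues $z_j$ and $\bar z_j$. Every other nonconstant character has an eigenvalue that is a product of at least two of these numbers. If all $z_j$ lie in $L_h$, such products have modulus at most $r_h$, so they lie in $L_h$ as well. This is why the radius $\sqrt{r_h}$ cannot be reduced.

There are two actions. The target policy always plays $1$, and the behavior policy plays $1$ with probability $p=1/\lambda$. The state consists of an index, a flag and a label:

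- the index $I$ is uniform on $\{1,\dots,N^3\}$, drawn afresh at each step;
- the flag $W$ is Bernoulli$(\kappa)$, also drawn afresh at each step;
- the label $Y\in\mathbb T^k$ evolves as in the table, where $f_0$ and $f_1$ are small functions with integral zero.

| Action and flag | Law of the next label | Reward |
|---|---|---|
| $A=0$ | density $1+f_0$ | $0$ |
| $A=1,\ W=0$ | $J(Y,\cdot)$ | $0$ |
| $A=1,\ W=1$ | uniform | $\pm1$ with mean $f_1(Y)$ |

Finally, fix keys $\Theta_1,\dots,\Theta_{N^3}\in\mathbb T^k$ and record the state as $(I,W,Y\Theta_I^{-1})$. For fixed keys this is a bijective relabeling, so the process is a fully observed MDP. When the keys are unknown, the labels are hidden unless an index repeats.

## 6 Discussion

### 6.1 Constants and Tuning

Our results identify the exponent and leave factors $N^{o(1)}$ undetermined. The constants in Lemma 3 can be very large, so a learned $\widehat\tau$ may still help in moderate samples. The procedure takes $\epsilon$, $B$ and $\alpha$ as known.

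### 6.2 Unknown Behavior Policies

Theorem 1 uses the behavior probabilities, which are available in micro-randomized trials. Shi et al. do not assume that they are known. Theorem 2 remains valid when they are unknown, but we do not claim that it is then sharp.

## Appendix

Constants $C$ may change from line to line. They never depend on $N$, on $M$ or on the particular MDP.

### A.1 Proof of Lemma 2

Let $0<s<\sigma_k(\mathcal T_1)$. The spectral projection of $\mathcal T_1^*\mathcal T_1$ onto $(s^2,\infty)$ has rank at least $k$. Restrict $\mathcal T_1$ to a $k$-dimensional subspace of its range and take a singular value decomposition. This gives orthonormal systems $(f_i)_{i\le k}$ and $(g_i)_{i\le k}$ with $\langle g_i,\mathcal T_1f_i\rangle\ge s$.

Put $F=k^{-1/2}(f_1,\dots,f_k)^\top$ and $G=k^{-1/2}(g_1,\dots,g_k)^\top$. Their pointwise Euclidean norms $|F|$ and $|G|$ are unit vectors in $L_2$. With $0/0=0$, define
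$$w(x,x')=\frac{|G(x)^*F(x')|^2}{|G(x)|\,|F(x')|}\ge0 .$$
Let $\mathbb Q_i(dx,dx')=p_\infty(dx)\mathcal T_i(x,dx')$. The Cauchy–Schwarz inequality and $\mathbb Q_1\le\mathbb Q_2$ give
$$s^2\le\Big|\int G(x)^*F(x')\,d\mathbb Q_1\Big|^2\le\int|G(x)||F(x')|\,d\mathbb Q_1\int w\,d\mathbb Q_1\le\|\mathcal T_1\|\int w\,d\mathbb Q_2 .$$

Set $F_{ij}=F_i\bar F_j/|F|$ and $G_{ij}=G_i\bar G_j/|G|$. Then $w(x,x')=\sum_{i,j}\overline{G_{ij}(x)}F_{ij}(x')$, and $\sum\|F_{ij}\|^2=\sum\|G_{ij}\|^2=1$. Hence
$$\int w\,d\mathbb Q_2=\sum_{i,j}\langle G_{ij},\mathcal T_2F_{ij}\rangle\le\|\mathcal T_2-\mathcal K_0\|+\|\mathcal K_0\|_{\rm HS}\|w\|_{L_2(p_\infty\otimes p_\infty)} .$$
Finally, $w\le|G(x)^*F(x')|$, and the latter function has norm $k^{-1/2}$ by orthonormality. Letting $s\uparrow\sigma_k(\mathcal T_1)$ proves the lemma. ∎

### A.2 Proof of Lemma 3

Part 1 bounds the resolvent of a finite-rank perturbation. Part 2 shows that this bound applies to $\mathcal R$ and to a power of $P$. Part 3 constructs $d$.

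**Part 1.** Suppose $\|\mathcal T\|\le C_0$, $\sigma_k(\mathcal T)<a$ and $0<s<1/a$. We claim that there are at most $C$ points $\zeta_i$ of the spectrum of $\mathcal T$, possibly repeated, such that
$$\prod_i(1-y\zeta_i)\,(I-y\mathcal T)^{-1} \tag{3}$$
extends holomorphically to a neighborhood of the disc $|y|\le s$ and has norm at most $C$ on that disc. Here $C$ depends only on $(C_0,k,a,s)$.

Write $\mathcal T=E+V_1V_2$, where $\|E\|\le a$ and $V_1V_2$ factors through $\mathbb C^k$, with $\|V_1\|\le1$ and $\|V_2\|\le C_0+a$. Fix $s<s'<s''<1/a$. Put
$$Z(y)=(I-yE)^{-1},\qquad A(y)=I_k-yV_2Z(y)V_1,\qquad D(y)=\det A(y).$$
For $|y|\le s''$, the operator $I-y\mathcal T$ is invertible exactly when $D(y)\neq0$. Its inverse is then $Z+yZV_1A^{-1}V_2Z$. By Cramer's rule, $D(y)$ and $D(y)(I-y\mathcal T)^{-1}$ are holomorphic and bounded by $C$ on this disc.

Since $D(0)=1$, Jensen's formula shows that $D$ has at most $C$ zeros in $|y|\le s'$. Write them as $1/\zeta_i$, and put $D_1=D/\prod_i(1-y\zeta_i)$. On $|y|=s''$ each factor has modulus at least $s''/s'-1$, so $|D_1|\le C$ throughout the disc.

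The function $D_1$ has no zeros in $|y|\le s'$, and $D_1(0)=1$. Harnack's inequality for $\log(C/|D_1|)$ therefore bounds $|D_1|$ from below on $|y|\le s$. Dividing $D(y)(I-y\mathcal T)^{-1}$ by $D_1$ proves the claim.

**Part 2.** Put $\Delta=\mathcal R-\mathcal K$ and
$$\mathcal K_j=\mathcal R^j-\Delta^j=\sum_{i=0}^{j-1}\mathcal R^i\mathcal K\Delta^{j-1-i}.$$
We have $\|\mathcal Kf\|_\infty\le HB\|f\|$, $\|\mathcal Rf\|_\infty\le H\|f\|_\infty$ and $\|\Delta\|\le h<H$. Therefore $\|\mathcal R^j\|\le(1+jB)H^j$. Since $\|\mathcal K\|_{\rm HS}\le HB$, the norm $\|\mathcal K_j\|_{\rm HS}$ is bounded in terms of $(j,B,\gamma)$.

Next, $\mathcal R^j=\sum_tc_{t,j}P^t$, where
$$c_{t,j}=\binom{t+j-1}{t}\gamma^t,\qquad\sum_{j\ge1}c_{t,j}y^j=\frac{y\gamma^t}{(1-y)^{t+1}}\quad(0<y<1).$$
Positivity gives $c_{t,j}\|P^t\|\le\|\mathcal R^j\|$. Multiply by $y^j$, where $0<y<1/H$, and sum over $j$:
$$\|P^t\|\le C_y\{(1-y)/\gamma\}^t . \tag{4}$$
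The base tends to $1$ as $y\uparrow1/H$. In particular, the spectrum of $P$ lies in the closed unit disc.

Now let $0<y'<1/h$. For each $t$, there is a $j$ with
$$\frac{h^j}{c_{t,j}}\le\frac{\sum_{i\ge1}(hy')^i}{\sum_{i\ge1}c_{t,i}(y')^i}=C_{y'}\{(1-y')/\gamma\}^t .$$
Apply Lemma 2 with $\mathcal T_1=P^t$, $\mathcal T_2=\mathcal R^j/c_{t,j}$ and $\mathcal K_0=\mathcal K_j/c_{t,j}$. For $k$ so large that $k^{-1/2}\|\mathcal K_j\|_{\rm HS}\le h^j$, it gives together with (4)
$$\sigma_k(P^t)^2\le2C_yC_{y'}\{(1-y)(1-y')/\gamma^2\}^t .$$
This base tends to $r_h<r_{h_1}$ as $y\uparrow1/H$ and $y'\uparrow1/h$. We can thus choose first $y$ and $y'$, then $t$, and then $k$, independently of the MDP, so that
$$\sigma_k(P^t)\le\tfrac12r_{h_1}^{t/2},\qquad\sigma_k(\mathcal R)\le h+HBk^{-1/2}\le\tfrac12(h+h_1).$$

**Part 3.** We use the identities
$$(w-P)^{-1}=(I-w^{-t}P^t)^{-1}\sum_{i=0}^{t-1}w^{-1-i}P^i,\qquad (w-P)^{-1}=\gamma\mathcal R\{I-(1-\gamma w)\mathcal R\}^{-1}.$$

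Apply (3) to $P^t$ with $s=r_{h_1}^{-t/2}$, and put $d_1(w)=\prod_i(w^t-\zeta_i)$. Then $d_1(w)(w-P)^{-1}$ is holomorphic near $\{|w|\ge\sqrt{r_{h_1}}\}$ and is bounded by $C$ on the boundary circle. Since $|\zeta_i|\le1$, we have $|d_1(1/\gamma)|\ge1/C$.

Apply (3) to $\mathcal R$ with $s=1/h_1$, obtaining points $\zeta_i'$, and put $d_2(w)=\prod_i\{1-(1-\gamma w)\zeta_i'\}$. Then $d_2(w)(w-P)^{-1}$ is holomorphic near the disc $\{|1-\gamma w|\le1/h_1\}$ and is bounded by $C$ on it. Also $d_2(1/\gamma)=1$.

The polynomial $d=d_1d_2/d_1(1/\gamma)$ has bounded degree and bounded coefficients, so it lies in $\mathcal D$ for a suitable $k_0$. The two regions above cover the closure of the complement of $L_{h_1}$. We may therefore deform the contour in Cauchy's formula from a large circle to $\partial L_{h_1}$:
$$d(P)\psi(P)=\frac1{2\pi i}\oint_{\partial L_{h_1}}\psi(w)\,d(w)(w-P)^{-1}\,dw .$$
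The stated bound follows. ∎

### A.3 Proof of Lemma 4

**Part 1: continuity.** Extend $U_h$ by zero on $L_h$, which makes it continuous and subharmonic. For $h'\downarrow h$, the maximum principle gives $0\le u(h)-u(h')\le\max_{L_{h'}}U_h\to0$.

For continuity from the left, fix $s\in(0,1)$ and a nonzero $z\in L_h$. Consider the quadratic
$$y\mapsto|1/\gamma-yz|^2-(1/\gamma-r_h)^2 .$$
It is positive at $0$ and nonnegative at $1$. The product of its roots is $r_h(2/\gamma-r_h)/|z|^2>1$. A root in $(0,1)$ would force the other root above $1$, making the value at $1$ negative. So the quadratic is positive at $s$, and $sz$ satisfies both inequalities defining $L_h$ strictly.

By compactness, $sL_h\subset L_{h'}$ for all $h'<h$ close enough to $h$. For $s$ near $1$, the maximum principle then gives $u(h)\le u(h')\le U_h\{1/(s\gamma)\}$. Let $s\uparrow1$.

**Part 2: a decomposition.** Let $\Phi$ map $\{|z|<\sqrt\lambda\}\setminus L_{h_1}$ conformally onto an annulus, so that $|\Phi|=e^{aU}$ with $U=U_{h_1}$ and $a>0$. By reflection, $\Phi$ extends holomorphically and without zeros across the outer circle.

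Choose $1/\gamma<s_1<\sqrt\lambda<s_2<s_3$ so that $|U-1|\le\delta$ on $s_1\le|z|\le s_3$. Choose a level curve $\Gamma\subset L_{h_2}$ of $U$ on which $0<U\le\delta$. With $j=\lceil a^{-1}\log M\rceil$, we have $|\Phi^j|\asymp M^U$. For $F=\Phi^{j}$ or $F=\Phi^{-j}$, define
$$F_+(z)=\frac1{2\pi i}\oint_{|w|=s_3}\frac{F(w)}{w-z}\,dw,\qquad F_-(z)=\frac1{2\pi i}\oint_\Gamma\frac{F(w)}{z-w}\,dw .$$
By Cauchy's theorem, $F_++F_-$ equals $F$ between the two contours and equals $0$ inside $\Gamma$.

**Part 3: proof of (a).** Take $F=\Phi^j$. Then $F_+=O(M^{1+\delta})$ on $|z|\le s_2$, and $F_-=O(M^\delta)$ on $L_{h_1}\cup\{1/\gamma\}$. Hence $F_+=O(M^\delta)$ on $L_{h_1}$, while $|F_+(1/\gamma)|\asymp M^{u_1}$.

Truncating the Taylor series of $F_+$ at degree $C\log M$ changes it by at most $1$ on $|z|\le\sqrt\lambda$. Divide the resulting polynomial by its value at $1/\gamma$.

**Part 4: proof of (b).** Take $F=\Phi^{-j}$. Then $F_+=O(M^{\delta-1})$ on $|z|\le s_1$. Hence $F_-=O(M^{\delta-1})$ on $|z|=s_1$, while $|F_-(1/\gamma)|\asymp M^{-u_1}$.

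For $|z|>1$ we have $F_-(z)=\sum_tz^{-t-1}\int w^t\,d\nu(w)$, where $\nu$ is a complex measure on $\Gamma$ with total variation at most $C$. Multiply $\nu$ by a constant of modulus $1/C$ that makes the value at $1/\gamma$ positive. By Cauchy's estimates, $\mu_t'=\operatorname{Re}\int w^td\nu$ satisfies both inequalities in (b).

Let $t_0=\lceil\log M/\log(1/\gamma)\rceil$. The vector $(\mu_t')_{t\le t_0}$ lies in the convex hull of the compact set
$$\{(\operatorname{Re}(cw^t))_{t\le t_0}:\ |c|\le1,\ w\in\Gamma\}.$$
By Carathéodory's theorem, it is a convex combination of $k=t_0+2$ points of this set. That combination defines $\mu_t$ for all $t$, with $\mu_t=\mu_t'$ for $t\le t_0$.

For $t>t_0$ we have $|\mu_t|\le1\le M^{-1}s_1^t$. The discounted sum changes by at most $2H/M=o(M^{-u_1})$. Both inequalities are therefore preserved. ∎

### A.4 Proof of Theorem 1

By continuity of $u$, choose $h_1>h$ and a small $\delta$ with $\alpha+(u_1-\delta)(1/2-\alpha)>\theta'$. Take $k_0$ from Lemma 3, and take $\psi$ from Lemma 4(a) with $M=N^{1/2-\alpha}$. Then $\ell=O(\log N)=o(T)$.

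**Part 1: noise.** Repeated conditioning gives
$$\mathbb EZ_{j,t}=\langle\rho-H\widehat\omega,P^jv\rangle+\gamma H\langle\widehat\omega,P^{j+1}v\rangle=m_j .$$
A product of $j$ consecutive ratios has mean $1$ and is at most $\lambda^j$. Hence $|Z_{j,t}|\le C\lambda^j$ and $\mathbb EZ_{j,t}^2\le C\lambda^j$.

By (A1) and the covariance inequality for bounded mixing variables, the autocovariance at lag $s$ is at most $C\lambda^j\min\{1,\lambda^\ell e^{-(s-\ell-2)/B}\}$ in absolute value. Summing over $s$ gives $\operatorname{Var}(\widehat m_j)\le C\ell\lambda^j/N$.

Put $\xi^2=\sum_{j\le\ell}\lambda^{-j}(\widehat m_j-m_j)^2$, so that $\mathbb E\xi^2\le C\ell^2/N$. Write $\Lambda(\phi)=\langle e,\phi(P)v\rangle$ and $\|\phi\|_*=\max_{|z|=\sqrt\lambda}|\phi|$. The Cauchy–Schwarz inequality and Parseval's identity give, simultaneously for all $\phi$ of degree at most $\ell$,
$$|\widehat\Lambda(\phi)-\Lambda(\phi)|\le\xi\|\phi\|_* . \tag{5}$$

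**Part 2: bias.** By (A2), $\|e\|\|v\|\le CN^{-\alpha}$. Put
$$\mathcal E=N^{-\alpha}\max_{L_{h_1}}|\psi|+\xi\|\psi\|_* ,$$
and let $d$ be the polynomial in Lemma 3. That lemma and (5) give $|\widehat\Lambda(z^id\psi)|\le C\mathcal E$ for $i<k_0$. The minimizer $\widehat d$ obeys the same bound. Using (5) again,
$$|\Lambda(z^i\widehat d\psi)|\le C\mathcal E\qquad(0\le i<k_0). \tag{6}$$

Define the polynomials $\phi_0=(1-d)/(1-\gamma z)$ and $\widehat\phi=(1-\widehat d\psi)/(1-\gamma z)$. The first has degree below $k_0$ and bounded coefficients. They satisfy
$$\mathcal R=\phi_0(P)+\mathcal Rd(P),\qquad\mathcal R=\widehat\phi(P)+\mathcal R\widehat d(P)\psi(P).$$
Substituting the first identity into the right side of the second gives
$$\langle e,\mathcal Rv\rangle-\Lambda(\widehat\phi)=\Lambda(\phi_0\widehat d\psi)+\langle e,\mathcal R\widehat d(P)d(P)\psi(P)v\rangle .$$
Both terms are $O(\mathcal E)$, by (6) and by Lemma 3 respectively.

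**Part 3: conclusion.** The maximum principle gives $\|\psi\|_*\ge1$, and $|1-\gamma z|\ge\gamma\sqrt\lambda-1>0$ on the circle. So $\|\widehat\phi\|_*\le C\|\psi\|_*$. Combining (2), (5) and Part 2,
$$|\widehat\eta-\eta^\pi|\le|\widehat\eta_{\rm DRL}-\mathbb E\widehat\eta_{\rm DRL}|+C\mathcal E .$$
The first term has root mean square $O(N^{-1/2})$ by (A1). By Lemma 4(a), the second has root mean square $O(N^{-\alpha}M^{\delta-u_1}\log N)=o(N^{-\theta'})$. Coverage follows from Markov's inequality. ∎

### A.5 Proof of Theorem 2

Part 1 fixes the example of Section 5, and Part 2 verifies (A1)–(A3). Parts 3 and 4 give two hypotheses that have distant values but cannot be distinguished. Part 5 treats short trajectories.

**Part 1: parameters.** By continuity of $u$, choose $1<h_1<h_2<h_3<h$ and a small $\delta$ with
$$\alpha+u_1(1/2-\alpha)/(1-\delta)<\theta'.$$
Apply Lemma 4(b) with $M=N^{(1/2-\alpha)/(1-\delta)}$.

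Write $\bar\kappa=1-\kappa$. Choose a constant $\kappa\in(0,1/4]$ so small that $\bar\kappa^{-1}L_{h_2}\subset L_{h_3}$ and $s_1^2<\lambda\bar\kappa$. Part 2 may decrease it further. Set $z_j=w_j/\bar\kappa$ and
$$f_0(y)=\kappa N^{-\alpha_3}\sum_jq_j\operatorname{Re}y_j,\qquad f_1(y)=\frac{N^{-\alpha_1}}{Hk}\sum_j\operatorname{Re}(\nu_jy_j).$$
Orthogonality of the characters gives
$$\int f_0\,(\bar\kappa J)^tf_1=a_N\mu_t,\qquad a_N=\frac{\kappa N^{-\alpha}}{2Hk}. \tag{7}$$

This defines the alternative. The null is the same MDP with $f_1=0$. In both cases we supply
$$\widehat Q=0,\qquad\widehat\omega=\rho,\qquad\widehat\tau(x,x_0)=\gamma\rho(x),$$
where $\rho=\lambda A$. These functions are bounded by $B$ and do not depend on the keys.

**Part 2: the conditions.** Relabeling does not affect (A1)–(A3), so we work in the coordinates $(I,W,Y,A)$. Action $0$ regenerates the chain. Hence $\beta(t)\le p^{t-1}$, and (A1) holds.

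In stationarity the four coordinates are independent, and $Y$ has density $1+\widetilde f_0$, where
$$\widetilde f_0=(1-p)\sum_{t\ge0}(p\bar\kappa J^*)^tf_0,\qquad|\widetilde f_0|\le\kappa N^{-\alpha_3}.$$
After $t$ steps of the target policy, its density is $1+(\bar\kappa J^*)^t\widetilde f_0$. It follows that $|\omega^\pi-\rho|\le4\lambda\kappa N^{-\alpha_3}$. Also $|Q^\pi|\le N^{-\alpha_1}$. This proves (A2).

For (A3), we first work in $L_2(p_0)$, where $p_0$ is $p_\infty$ with $Y$ made uniform. For a function $f$, let $f^\circ(y)$ be its average over $I$ and $W$ at $A=1$ and $Y=y$. Put
$$\Pi f=\int f^\circ,\qquad\mathcal Nf=A\Big(Jf^\circ-\int f^\circ\Big).$$
The table in Section 5 gives
$$Pf=\Pi f+\mathcal Nf-W\mathcal Nf+(1-A)\int f_0f^\circ . \tag{8}$$

The functions $\sqrt\lambda A\chi(Y)$, with $\chi$ a nonconstant character, are orthonormal eigenfunctions of $\mathcal N$. The operator vanishes on their orthogonal complement. So $\mathcal N$ is normal, and by Section 5 its spectrum lies in $L_{h_3}$. Since $\Pi^2=\Pi$ and $\Pi\mathcal N=\mathcal N\Pi=0$,
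$$(I-\gamma\Pi-\gamma\mathcal N)^{-1}=\gamma H\Pi+(I-\gamma\mathcal N)^{-1},\qquad\|(I-\gamma\mathcal N)^{-1}\|\le h_3 .$$

We have $\|\Pi\|=\sqrt\lambda$. Because $\mathcal Nf$ does not depend on $W$, the last two terms of (8) form an operator of norm at most $\sqrt\kappa+\sqrt\lambda\kappa$. For small $\kappa$, a Neumann series therefore gives
$$\|\mathcal R-\gamma H\Pi\|\le h_3+C\sqrt\kappa ,$$
where $C$ depends only on $\gamma$ and $\lambda$.

Moreover $\mathcal Kf=\gamma H\Pi\{(1+\widetilde f_0)f\}$, so $\|\mathcal K-\gamma H\Pi\|\le C\kappa$. Passing from $p_0$ to $p_\infty$ multiplies operator norms by at most $\{(1+\kappa)/(1-\kappa)\}^{1/2}$. Since $h_3<h$, Condition (A3) holds for a sufficiently small constant $\kappa$.

**Part 3: the values.** The null has value $0$. Put $\widetilde\mu_t=\sum_{i\ge0}p^i\mu_{t+i}$. By (7), the alternative has value
$$\eta_1=\kappa(1-p)a_N\sum_t\gamma^t\widetilde\mu_t=\kappa(1-p)a_N\sum_t\frac{\gamma^{t+1}-p^{t+1}}{\gamma-p}\mu_t . \tag{9}$$
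Here $\gamma>p$ and $ps_1<1$. Lemma 4(b) gives $\sum_tp^t|\mu_t|=O(M^{\delta-1})=o(M^{-u_1})$. Hence, for large $N$,
$$\eta_1\ge\frac{N^{-\alpha}M^{-u_1}}{C\log N}\ge2N^{-\theta'} .$$

**Part 4: the data.** Draw the keys independently and uniformly. The law of the process $(I,W,Y,A,R)$ does not depend on them. With probability at least $1-2/N$, all observed indices are distinct. On that event, the recorded values $Y\Theta_I^{-1}$ are independent and uniform, conditionally on that entire process. The total variation distance between the two mixtures is thus at most $2/N$ plus the distance between the two laws of $(W,A,R)$.

Extend the trajectories stationarily to negative times, and condition on all flags and actions. These have the same law under both hypotheses. The label is redrawn after every nonzero reward, so the nonzero rewards are conditionally independent signs. Under the null they are fair.

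Under the alternative, consider a nonzero reward whose label has moved $j$ times under $J$ since it was last redrawn. If that redraw was uniform, the reward has mean $0$. If it was caused by action $0$, the mean is $a_N\mu_j\bar\kappa^{-j}$ by (7). At any given time, the latter pattern has probability at most $(p\bar\kappa)^j$.

A sign with mean $m$ has Kullback–Leibler divergence at most $m^2$ from a fair sign. The total divergence is therefore at most
$$Na_N^2\sum_j(\lambda\bar\kappa)^{-j}\mu_j^2\le\frac{CN^{1-2\alpha}M^{2\delta-2}}{k^2}=\frac C{k^2}\to0 .$$
By Pinsker's inequality, the total variation distance between the mixtures tends to zero.

No estimate can be at distance less than $N^{-\theta'}$ from both $0$ and $\eta_1$, which proves (i). Under the null mixture, a CI with coverage $1-a$ contains both values with probability at least $1-2a-o(1)$, which proves (ii).

**Part 5: short trajectories.** Replace the output of Lemma 4(b) by
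$$k=T+2,\qquad w_j=r_{h_2}\zeta^j,\qquad q_j=1/k,\qquad\nu_j=(1-pw_j)\zeta^j/2,$$
where $\zeta$ is a primitive $k$th root of unity. Part 2 and formulas (7) and (9) are unchanged. Now $\widetilde\mu_t=r_{h_2}^t/2$ if $k$ divides $t+1$, and $\widetilde\mu_t=0$ otherwise. So both $\widetilde\mu_t$ and $\mu_t=\widetilde\mu_t-p\widetilde\mu_{t+1}$ vanish for $t<T$.

Condition on the observed flags and actions only. Each nonzero reward then has a mean that is a multiple of some $\mu_j$ or $\widetilde\mu_j$ with $j<T$. The second case arises when the label has not been redrawn since time $0$. All these means are zero, so the two laws of $(W,A,R)$ coincide.

By (9), $\eta_1\ge N^{-\alpha}(\gamma r_{h_2})^{T+1}/(Ck)$. This is $N^{-\alpha-o(1)}$ when $T=o(\log N)$, and we conclude as in Part 4. ∎

### A.6 Proof of Theorem 3

Let $z_+$ and $z_-$ be the upper and lower corners of $L_h$. The Möbius map $z\mapsto(z-z_-)/(z-z_+)$ sends the two boundary arcs to rays and the real axis to the unit circle. By the inscribed angle theorem, it sends $-\sqrt{r_h}$, $\infty$, $1/\gamma$ and $r_h$ to points with arguments $-\vartheta$, $0$, $2\varphi$ and $\pi+\varphi$. The complement of $L_h$ thus becomes the sector $-\vartheta<\arg w<\pi+\varphi$.

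Rotate by $\vartheta$ and raise to the power $\varsigma$. The sector becomes the upper half-plane. The points $\infty$ and $1/\gamma$ go to $w_0=e^{i\varsigma\vartheta}$ and $w_1=e^{i\varsigma(2\varphi+\vartheta)}$. So the Green function $G$ of the complement of $L_h$, with pole at infinity, satisfies
$$G(1/\gamma)=\log\Big|\frac{w_1-\bar w_0}{w_1-w_0}\Big|=g .$$

The crescent lies between the centered discs of radii $r_h$ and $\sqrt{r_h}$. Hence $\log\sqrt{\lambda/r_h}\le G\le\log(\sqrt\lambda/r_h)$ on $|z|=\sqrt\lambda$. Comparing $G$ with multiples of $U_h$ by the maximum principle gives the two bounds on $u(h)$.

The triangle has sides $1/\gamma$, $\sqrt{r_h}$ and $1/(\gamma h)$. With $h=\epsilon H$, the laws of cosines and sines give
$$\cos\varphi=\frac{\epsilon+\gamma+1/h}2,\qquad\sin\vartheta=\frac{\sin\varphi}{\gamma h\sqrt{r_h}} .$$
As $\gamma\to1$, we have $r_h\to1$, $\varphi\to\varphi_0$ and $\vartheta\sim h^{-1}\sin\varphi_0$. Therefore $g\sim\varsigma\vartheta\cot(\varsigma\varphi)\sim c(\epsilon)/h$. Both denominators in the bounds tend to $\tfrac12\log\lambda$, which gives the limit.

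Finally, $\varphi_0\to\pi/3$ as $\epsilon\to0$, so $c(\epsilon)\to\frac34\cdot\frac{\sqrt3}2\cot\frac\pi4=\frac{3\sqrt3}8$. ∎
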